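\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\title{\textbf{On the Square-Root Barrier\\ for $\boldsymbol{L_2}$Boosting in Gaussian Designs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\noindent We prove that $L_2$Boosting with unit step length (matching pursuit), run forever on $n$ noiseless observations from a standard Gaussian design, recovers all $s$-sparse vectors only up to $s=n^{1/2+o(1)}$. The exponent $1/2$ is sharp. Basis pursuit, the Lasso and orthogonal matching pursuit reach $s$ of order $n/\log p$ on the same designs. Above the threshold, the limiting errors of $L_2$Boosting on a single fixed support are dense in the nullspace of the design.
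\end{abstract}

\section{Introduction}

This paper determines the sparsity level up to which $L_2$Boosting is an exact recovery method for a typical design. We work in the noiseless linear model
\begin{equation}\label{model}
Y=X\beta,
\end{equation}
where $X\in\reals^{n\times p}$ has independent standard normal entries, $p>n$, and $\beta$ has $s$ non-zero entries. Vogt \cite{Vogt} showed that $L_2$Boosting, unlike basis pursuit \cite{CDS} and the Lasso \cite{Tib}, can fail to recover $\beta$ under an arbitrarily strong restricted nullspace property. His design is built by hand and is far from being a restricted isometry. One may therefore hope that the methods differ only on contrived designs. We show that they differ on nearly all designs, and by a polynomial factor in the sample size.

More precisely, let $\log p=n^{o(1)}$, let the step length be one, and fix a support $S$ of size $s$. The following holds with probability tending to one. If $s\le\sqrt n$, the boosting iterates $\beta^{[k]}$ converge to $\beta$ for every $\beta$ supported on $S$. If $s\ge n^{1/2+\varepsilon}$, they converge to a wrong limit for an open set of such $\beta$, and the limiting error can be prescribed, to any accuracy, within the nullspace of $X$. The first statement follows from known arguments. The second is our contribution.

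Earlier work stops short of this question. Tropp \cite{Tropp} and Gribonval \& Vandergheynst \cite{GV} gave a condition under which greedy methods never select an index outside $S$. For random designs it breaks down near $s=\sqrt n$, and wrong indices are then selected for some $\beta$; cp.\ Donoho \cite{Donoho} and Rauhut \cite{Rauhut}. A wrong selection is not a failure, however, because later iterations may undo it. Indeed, Zhang \cite{Zhang} proved that orthogonal matching pursuit, which refits after each selection, corrects all its mistakes under a restricted isometry condition. For $L_2$Boosting, Luo, Spindler \& Kueck \cite{LSK} obtained polynomial decay of the residual under sparse eigenvalue conditions, valid for a limited number of iterations. To our knowledge, it was not known whether the limit of $L_2$Boosting is always correct in model \eqref{model} when $n$ is a large multiple of $s\log p$.

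\section{Notation and definitions}

\subsection{Notation}

The symbol $\|\cdot\|$ denotes the Euclidean norm, $e_j$ the $j$-th standard basis vector and $\mathcal N(X)$ the nullspace of $X$. Distances between matrices are in operator norm. We write $x_j$ for the $j$-th column of $X$ scaled to unit length, $G_{jk}=\ip{x_j}{x_k}$ and $\delta=n^{-1/2}$. The $x_j$ are independent and uniform on the sphere $\mathbb S^{n-1}$. Densities on products of spheres refer to the uniform probability measure $\vol$. Throughout, $n$ is large and ``w.h.p.'' means with probability tending to one. The positive constants $c,C$ may depend on $\varepsilon$ and may change from line to line.

We use the following standard facts about independent uniform unit vectors; cp.\ \cite{Ver}.
\begin{enumerate}[label=(F\arabic*),leftmargin=1.1cm]
\item $\pr(|\ip xy|\ge t\|y\|)\le2e^{-nt^2/2}$ for fixed $y\neq0$. The projection of $\sqrt n\,x$ onto a subspace of fixed dimension has a bounded density, which converges locally uniformly to the standard normal density.
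\item The Gram matrix of $o(n)$ such vectors is w.h.p.\ within $o(1)$ of the identity. If they are appended to $o(n)$ fixed vectors whose Gram matrix is within $1/8$ of the identity, the joint Gram matrix is within $1/4$ of the identity with probability at least $1-e^{-cn}$.
\end{enumerate}

\subsection{$\boldsymbol{L_2}$Boosting}

$L_2$Boosting is due to Friedman \cite{Fri}; see B\"uhlmann \cite{Bue} for its consistency in high dimensions. With unit step length it is the matching pursuit of Mallat \& Zhang \cite{MZ}. Rescaling a column only rescales the corresponding coefficient. In all proofs we therefore take the columns of $X$ to be the $x_j$. The algorithm then reads as follows.
\begin{itemize}[leftmargin=1.6cm]
\item[Step 0:] Put $\beta^{[0]}=0$.
\item[Step $k$:] Put $r=Y-X\beta^{[k-1]}$, let $j$ be the smallest maximizer of $|\ip{x_j}r|$, and put $\beta^{[k]}=\beta^{[k-1]}+\ip{x_j}r\,e_j$.
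\end{itemize}
The error $h^{[k]}=\beta-\beta^{[k]}$ starts at $\beta$ and evolves by $h\mapsto h-\ip{x_j}{Xh}e_j$. Since the columns span $\reals^n$, each step shrinks the residual by a factor bounded away from one. Hence the limit $\beta^{[\infty]}$ exists, $h^{[\infty]}\in\mathcal N(X)$, and
\begin{equation}\label{tail}
\|h^{[\infty]}-h^{[k]}\|\le C_X\|Xh^{[k]}\|
\end{equation}
with $C_X$ depending only on $X$. We say that $\beta$ is recovered if $\beta^{[\infty]}=\beta$.

\subsection{Insertions}

Our proof runs the algorithm backwards.
\begin{definition}
Let $x_j\perp r$. Passing from $r$ to $r+ax_j$ is called an insertion of $x_j$ with coefficient $a$. It is admissible if $|\ip{x_k}{r+ax_j}|<|a|$ for all $k\ne j$.
\end{definition}
If $r=Xh$ and the insertion is admissible, one boosting step leads from $h+ae_j$ to $h$ without a tie. By (F1) we may assume that $0<|G_{jk}|\le1/10$ for all $j\ne k$. An insertion is then admissible whenever
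\begin{equation}\label{adm}
|a|>2\max_k|\ip{x_k}r|.
\end{equation}

\section{The main result}

\begin{theorem}\label{thm}
Let $\varepsilon>0$, $p>n$ and $\log p=n^{o(1)}$. Let $S\subseteq\{1,\dots,p\}$ be a non-random set of size $s$. The following holds w.h.p.\ in model \eqref{model}.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item If $s\le\sqrt n$, then $L_2$Boosting recovers every $\beta$ supported on $S$.
\item If $s\ge n^{1/2+\varepsilon}$, then for every non-empty relatively open set $V\subseteq\mathcal N(X)$ there is a non-empty open set of vectors $\beta\in\reals^S$ such that
\[ \beta^{[\infty]}-\beta\in V. \]
In particular, $L_2$Boosting does not recover every $\beta$ with support $S$.
\end{enumerate}
\end{theorem}

Any $n$ columns of $X$ are linearly independent, so failure requires the algorithm to select at least $n+1-s$ different wrong columns. All these selections have to be arranged through the $s$ entries of $\beta$. We start from a vector near the nullspace and remove its coordinates outside $S$ one at a time by admissible insertions. A removal consists of a rigid sequence of insertions, which we call a chain, and of a long preliminary sequence that tunes the amount removed. The main task is to show that $n^{1/2+\varepsilon}$ random columns contain a chain.

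\subsection{Discussion of Theorem \ref{thm}}

Let $s^*(X)$ be the largest $s$ such that $L_2$Boosting recovers all vectors with at most $s$ non-zero entries.
\begin{corollary}\label{cor}
If $p>n$ and $\log p=n^{o(1)}$, then $\log s^*(X)/\log n\to1/2$ in probability.
\end{corollary}
For $s\le cn/\log p$, the matrix $X/\sqrt n$ in \eqref{model} w.h.p.\ satisfies the restricted isometry conditions of \cite{CT} and \cite{Zhang}. Basis pursuit, the Lasso with vanishing penalty and orthogonal matching pursuit then recover all $s$-sparse vectors. $L_2$Boosting needs $s^{2-o(1)}$ observations for the same guarantee. The comparison with orthogonal matching pursuit shows that the loss comes from not refitting. Moreover, a generic null vector has no zero entry. By Theorem \ref{thm}(b), the limit of $L_2$Boosting can thus contain all $p-s$ irrelevant variables.

The theorem is asymptotic and concerns uniform exact recovery. It does not say that a typical $\beta$ fails, and it gives no lower bound on the error relative to $\|\beta\|$. Step lengths below one are not covered.

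The main external tool is the spread theorem of Frankston, Kahn, Narayanan \& Park \cite{FKNP}, which builds on \cite{ALWZ}. The energy bound in Lemma \ref{lem1}(i) is used as in Kaufman's proof of the projection theorem \cite{Kau}. The set $\Lambda$ below plays a role similar to that of the blenders of Bonatti \& D\'iaz \cite{BD}.

\subsection{Proof of Theorem \ref{thm}}

For part (a), let $X_S^+$ be the pseudoinverse of the submatrix with columns in $S$. By (F2), the function $x\mapsto\|X_S^+x\|_1$ w.h.p.\ has Lipschitz constant at most $2\sqrt s$ and spherical mean $(\sqrt{2/\pi}+o(1))s/\sqrt n\le0.9$. Concentration on the sphere shows that Tropp's condition
\begin{equation}\label{erc}
\max_{j\notin S}\|X_S^+x_j\|_1<1
\end{equation}
fails with probability at most $pe^{-c\sqrt n}+o(1)$. For $r$ in the span of $X_S$ we have $\ip{x_j}r=\ip{X_S^+x_j}{X_S^\top r}$. Under \eqref{erc} the iterates therefore remain supported on $S$, and $\beta^{[\infty]}=\beta$.

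For part (b), assume $\varepsilon<1/2$ and fix an integer $R\ge200/\varepsilon$.

\medskip\noindent\textbf{Bases.}
A base is a list of $\lceil n^{1/2+1/R}\rceil$ unit vectors. The first is called the hub and is denoted by $x_0$. A base vector $x_l$ is a spoke if $g_l=\ip{x_l}{x_0}\in[\delta,2\delta]$. For spokes put $u_l=x_l-g_lx_0$, and let $E$ be the span of the $u_l$. Two spokes are neighbours if $\ip{u_l}{u_j}\in[20\delta,40\delta]$. The base is \emph{regular} if its Gram matrix is within $1/8$ of the identity, it has a spoke, and any two spokes (possibly equal) have at least $n^{1/2+1/(2R)}$ common neighbours. Independent uniform vectors form a regular base w.h.p., by (F1), (F2) and Chernoff's inequality.

For a spoke $l$ of a regular base, define a linear map on $x_0^\perp$ and an open cone by
\[ T_lr=r+g_l^{-2}\ip{u_l}r\,u_l,\qquad \cone_l=\{a(u_l+e):a>0,\ e\perp x_0,\ \|e\|<\delta\}. \]
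The map $T_l$ is symmetric, preserves $E$ and does not decrease norms. It consists of two insertions: first $x_0$ with coefficient $-\ip{u_l}r/g_l$, then $x_l$ with coefficient $\ip{u_l}r/g_l^2$. Let $l,j$ be neighbours and $r=u_j+e$ with $e\perp x_0$ and $\|e\|<\delta$. Then $\ip{u_l}r\in(19\delta,41\delta)$, so both insertions are admissible by \eqref{adm}. Furthermore,
\[ T_lr=a(u_l+e'),\qquad a=g_l^{-2}\ip{u_l}r\in[4/\delta,41/\delta],\qquad e'=r/a. \]
Here $\|e'\|\le\delta/3$, and differentiation shows that $e\mapsto e'$ is $1/2$-Lipschitz.

For a path $\sigma=(\sigma_0,\dots,\sigma_k)$ of neighbouring spokes (repetitions allowed), the map $T_\sigma=T_{\sigma_0}\cdots T_{\sigma_{k-1}}$ thus sends $\cone_{\sigma_k}$ into $\cone_{\sigma_0}$ by admissible insertions. Along an infinite path $\sigma$ the images are nested and shrink to the ray of a unit vector $z(\sigma)\in E$. Let $\Lambda$ be the compact set of all $z(\sigma)$.

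\begin{lemma}\label{lem1}
For a regular base, the following holds.
\begin{enumerate}[label=(\roman*),leftmargin=0.9cm]
\item There is a law on $\Lambda$ such that $\ex[1/\sin\angle(z,z')]\le n$ for independent $z,z'$.
\item Lebesgue almost every $w\in E$ has this property. Let $z\in\Lambda$ satisfy $\ip wz=0$ and let $\mathcal U\subseteq x_0^\perp$ be an open cone containing $z$. Let $l$ be a spoke, $O\subseteq\cone_l\cap E$ a non-empty open subset of $E$, and $b\in\reals$. Then there are a path $\sigma$ ending at $l$ and $y\in O$ with $T_\sigma\cone_l\subseteq\mathcal U$ and $\ip w{T_\sigma y}=b$.
\end{enumerate}
\end{lemma}

\begin{definition}\label{defchain}
A chain over a regular base with special index $i$ consists of $r_0\in\Lambda$, indices $j_1,\dots,j_{\tau+1}$ and vectors $r_t=r_{t-1}+c_tx_{j_t}$, $1\le t\le\tau$, such that:
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm]
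\item $j_1$ is the hub, no other $j_t$ belongs to the base, consecutive indices differ, $j_\tau=i$, and $j_{\tau+1}$ does not occur earlier;
\item $\ip{x_{j_t}}{r_{t-1}}=0$ for $1\le t\le\tau+1$;
\item $\sum_{t:j_t=i}c_t=0$, $|c_{\tau-1}|\ge|c_\tau|/2$, and $\|r_t\|\le n^{1/4}|c_t|$ for $1\le t\le\tau$.
\end{enumerate}
It is valid for $x_k$ if $|\ip{x_k}{r_t}|<|c_t|$ for all $1\le t\le\tau$ with $j_t\ne k$.
\end{definition}

\begin{lemma}\label{lem2}
One can fix disjoint subsets of $S$, namely the index sets of some bases and a set $S_0$, which cover at most half of $S$ and w.h.p.\ have the following property. For every $i\notin S$, one of the bases is regular and has a chain with special index $i$ which is valid for all $p$ columns and satisfies $j_2,\dots,j_{\tau+1}\in S_0\cup\{i\}$.
\end{lemma}

We first deduce part (b) from these lemmas. Two preparations are needed.

First, w.h.p.\ for any four distinct covered indices $j,k,j',k'$ there are distinct uncovered indices $a,a'\in S$ with
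\begin{equation}\label{conn}
|G_{ka}|>4|G_{ja}|,\quad|G_{ja'}|>4|G_{aa'}|,\quad|G_{aj'}|>4|G_{a'j'}|,\quad|G_{a'k'}|>8\delta.
\end{equation}
Indeed, given the four nearly orthogonal columns, each of $\lceil\sqrt n\rceil$ disjoint pairs satisfies \eqref{conn} independently with probability at least $c$.

Second, fix a base and a sequence of indices satisfying (C1). For any $r_0\in x_0^\perp$, condition (C2) determines the coefficients
\begin{equation}\label{lin}
c_t=-\ip{x_{j_{t+1}}}{r_{t-1}}/G_{j_tj_{t+1}}
\end{equation}
as linear functions of $r_0$. Hence $\sum_{t:j_t=i}c_t=\ip w{r_0}$ for some $w\in x_0^\perp$ in the span of the $x_{j_t}$. The coefficient of $x_{j_{\tau+1}}$ in $w$ is $-1/G_{ij_{\tau+1}}$. The chains of Lemma \ref{lem2} will involve fewer than $n$ columns, so $w\ne0$ for them almost surely. Given the base, the law of $w$ is invariant under rotations fixing $x_0$. The projection of $w/\|w\|$ onto $E$ therefore has a density. The property in Lemma \ref{lem1}(ii) is scale invariant, and there are countably many sequences. So almost surely the projection of $w$ has this property for every such chain.

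Now fix $v\in\mathcal N(X)$ and $\varrho>0$. Let $\mathcal F$ be the set of $h\in\reals^p$ from which finitely many (possibly zero) boosting steps without ties lead into
\[ \{h:\ \min(\|h-v\|,\|h+v\|)+C_X\|Xh\|<\varrho\}. \]
The set $\mathcal F$ is open, symmetric and closed under admissible insertions. By \eqref{tail}, the iteration started in $\mathcal F$ ends within $\varrho$ of $v$ or $-v$. The algorithm is odd in $\beta$, so it suffices to prove that $\mathcal F\cap\reals^S\ne\emptyset$.

For $\mathcal T\supseteq S$, call a pair $(j,k)$ of distinct indices in $S$ \emph{reached in $\mathcal T$} if some $h\in\mathcal F\cap\reals^{\mathcal T}$ satisfies
\[ \ip{x_j}{Xh}=0,\qquad|\ip{x_k}{Xh}|>\tfrac13\max_l|\ip{x_l}{Xh}|. \]
Every pair is reached in $\{1,\dots,p\}$: take $h=v+t(e_k-G_{jk}e_j)$ with small $t>0$. We show that if a pair $(j,k)$ from $S_0$ is reached in $\mathcal T$ and $i\in\mathcal T\setminus S$, then some pair from $S_0$ is reached in $\mathcal T\setminus\{i\}$. Induction then gives part (b).

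Write $r=Xh$. Inserting $x_j$ with coefficient $-\ip{x_k}r/G_{jk}$ is admissible by \eqref{adm}, so $(k,j)$ is reached as well. If we keep alternating between $x_j$ and $x_k$, the coefficients grow geometrically while the component of $r$ orthogonal to both stays fixed. We can thus make $r\perp x_j$ as close in direction to $\pm(x_k-G_{jk}x_j)$ as we like. If $a\in S$ and $|G_{ka}|>4|G_{ja}|$, we may then insert $x_j$ with coefficient $-\ip{x_a}r/G_{ja}$, again by \eqref{adm}. Hence $(a,j)$ is reached.

Take the base and the chain that Lemma \ref{lem2} provides for $i$, and let $l$ be a spoke. Apply \eqref{conn} with the hub $0$ as $j'$ and with $k'=l$. We reach the pairs $\{j,a\}$, $\{a,a'\}$, $\{a',0\}$ and $\{0,l\}$ in turn. After further alternation and possibly a change of sign, we have $h\in\mathcal F\cap\reals^{\mathcal T}$ with $Xh\in\cone_l$.

Write $Xh=y_0+y^\perp$ with $y_0\in E$ and $y^\perp\perp E$. Then $y_0\in\cone_l$. By perturbing the base coordinates of $h$, we can replace $y_0$ with any $y$ in a neighbourhood $O\subseteq\cone_l\cap E$ of $y_0$, keeping $h\in\mathcal F$ and $Xh\in\cone_l$. The starting point $z$ of the chain satisfies $\ip wz=0$ by (C3). For $r_0$ in some open cone $\mathcal U\ni z$, the insertions \eqref{lin} are admissible and $|\ip{x_{j_{\tau-1}}}{r_\tau}|>|c_\tau|/3$. Lemma \ref{lem1}(ii) yields $\sigma$ and $y\in O$ such that
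\[ r_0:=T_\sigma(y+y^\perp)=T_\sigma y+y^\perp\in\mathcal U,\qquad\ip w{T_\sigma y}=-h_i-\ip w{y^\perp}. \]
Perform the insertions of $T_\sigma$ and then the insertions \eqref{lin}. The resulting vector lies in $\mathcal F\cap\reals^{\mathcal T}$ and has $i$-th coordinate $h_i+\ip w{r_0}=0$. Thus $(j_{\tau+1},j_{\tau-1})$ is reached in $\mathcal T\setminus\{i\}$. It remains to prove the two lemmas.

\medskip\noindent\textbf{Proof of Lemma \ref{lem1}.}
(i) Let $\sigma$ be a simple random walk on the spokes with a fixed start. Two independent walks first differ at step $k$ with probability at most $n^{-(k-1)(1/2+1/(2R))}$. In that case $z,z'$ are proportional to $Ty,Ty'$, where $T=T_{\sigma_0}\cdots T_{\sigma_{k-1}}$ and $y,y'$ are within $\delta$ of two different vectors $u_j$. Since $T$ does not decrease norms, $Ty$ has distance at least $1/2$ from the line through $Ty'$. Also $\|Ty\|\le2(41\sqrt n)^k$. Hence $1/\sin\angle(z,z')\le4(41\sqrt n)^k$. Summing over $k$ gives the bound $C\sqrt n\le n$.

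(ii) Fix a finite path $\sigma^*$, a spoke $l$, an open ball $O\subseteq\cone_l\cap E$ and $b\in\reals$. Let $A$ be the set of $w\in E\setminus\{0\}$ orthogonal to $z(\sigma)$ for some infinite extension $\sigma$ of $\sigma^*$. Let $A'$ be the set of $w$ such that $\ip w{T_\sigma y}=b$ for some $y\in O$ and some finite extension $\sigma$ ending at $l$. It suffices to show that the Borel set $A\setminus A'$ is null. Indeed, we can take the union over all $\sigma^*$, $l$, rational balls and rational $b$. A long $\sigma^*$ ensures $T_\sigma\cone_l\subseteq\mathcal U$. Irrational $b$ are attained by shrinking the ball and moving $y$ slightly, because $\|T_\sigma^\top w\|\ge\|w\|$.

Let $w\in A$, with infinite path $\sigma$, and put $w_0=u_{\sigma^*_0}$. Some spoke $j$ occurs in $\sigma$ infinitely often. Let $O'\subseteq\cone_j\cap E$ be the image of $O$ under the map of a path from $j$ to $l$. For large $k$ with $\sigma_k=j$, put
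\[ T=T_{\sigma_0}\cdots T_{\sigma_{k-1}},\quad\alpha_k=T^\top w,\quad\alpha_k'=T^\top w_0,\quad\psi_k(y)=\frac{b-\ip{\alpha_k}y}{\ip{\alpha'_k}y}. \]
The denominator is positive on $\cone_j$, and $w+\psi_k(y)w_0\in A'$ for all $y\in O'$. Since $T\cone_j$ shrinks to a ray orthogonal to $w$, we have $\ip{\alpha_k}y/\ip{\alpha_k'}y\to0$ uniformly on $\cone_j$. Hence $\epsilon_k=\|\alpha_k\|/\|\alpha_k'\|\to0$.

As $\|\alpha_k\|\ge\|w\|$, a subsequence of $\psi_k/\epsilon_k$ converges locally uniformly on $\cone_j\cap E$ to $(\bar b-\ip\alpha y)/\ip{\alpha'}y$, where $\alpha,\alpha'\in E$ are unit vectors. The functional $\alpha'$ is non-negative, hence positive, on this open cone. The functional $\alpha$ vanishes somewhere in it, because each $\alpha_k$ vanishes at a point of $E$ within $\delta/3$ of $u_j$. So the limit is not constant on $O'$. Along the subsequence, $\psi_k(O')$ therefore contains an interval of length comparable to $\epsilon_k$ at distance $O(\epsilon_k)$ from zero. Thus $w$ is not a density point of $A\setminus A'$ on the line $w+\reals w_0$. The Lebesgue density theorem and Fubini's theorem complete the proof. \qed

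\medskip
The proof of Lemma \ref{lem2} rests on the next lemma. Fix a regular base. We say that a tuple of $N$ unit vectors \emph{carries an $\eta$-chain} if a sequence as in Definition \ref{defchain} can be formed from the hub and entries of the tuple, with these changes: the inner products in (C2) need only be at most $\eta$ in absolute value; $\tau\le N+2$ and $|c_t|\le4^{N+1}$; and the validity inequalities hold with margin $1/n$ for all vectors of the base and the tuple. The positions of the tuple are called \emph{slots}.

\begin{lemma}\label{lem3}
There are $N\in[\sqrt n,n^{1/2+1/R}]$ and a distinguished slot such that the following holds for every regular base and all sufficiently small $\eta>0$. There is a bounded function $f\ge0$ on $(\mathbb S^{n-1})^N$ with $\int f\ge c$ such that every tuple with $f>0$ carries an $\eta$-chain whose special index is the distinguished slot, and
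\begin{equation}\label{moment}
\int f_J^R\le n^{50|J|}
\end{equation}
for every non-empty set $J$ of slots, where $f_J$ is the marginal of $f$ on $J$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem2}.}
A hypergraph on a finite set $\Omega$, with repeated edges allowed, is $\alpha$-spread if each $A\subseteq\Omega$ is contained in at most a fraction $\alpha^{-|A|}$ of the edges. Theorem 1.6 of \cite{FKNP} provides a universal constant $K_0$ with the following property. If such a hypergraph has edges of size at most $N$, then a uniformly random subset of $\Omega$ of size $K_0\alpha^{-1}|\Omega|\log N$ contains an edge, with probability tending to one as $N\to\infty$.

Put $\zeta=n^{51/(R-1)}$. By \eqref{moment}, the integral of $f$ over $\{f_J>\zeta^{|J|}\}$ is at most $n^{-|J|}$. These bounds sum to $o(1)$. Removing all these sets and normalizing, we obtain a bounded probability density $f^*$ with $f^*_J\le(C\zeta)^{|J|}$ for all $J$.

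Let $\Omega$ consist of $M$ independent uniform vectors for each slot, and give each transversal the weight $f^*$. Let $M\to\infty$ with $n$ fixed. The bounded differences inequality and a union bound show that, with probability tending to one, the total weight is at least $M^N/2$ and the extensions of any partial transversal on $J$ have weight at most $2(C\zeta)^{|J|}M^{N-|J|}$. Rational approximation of the weights gives an $M/(C\zeta)$-spread hypergraph. So a random subset of size $C\zeta N\log N$ w.h.p.\ contains a transversal with $f^*>0$. This subset is chosen independently of the values of the vectors, and w.h.p.\ it has at most $q=\lceil n^{60/R}\rceil$ elements per slot.

Consequently, given $q$ independent uniform vectors per slot, some transversal carries an $\eta$-chain with probability at least $1/2$. These events decrease as $\eta\downarrow0$. By compactness, the same statement holds for $\eta=0$.

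A \emph{pool} consists of a base and of $q$ columns for each slot other than the distinguished one. Choose $\lceil qn^{1/R}\rceil$ disjoint pools in $S$, and let $S_0$ be the set of their non-base indices. They cover at most $Cn^{1/2+122/R}\le s/2$ indices. Say that a pool serves $i\notin S$ if its base is regular and some transversal, completed by $x_i$, carries a $0$-chain with special index $i$. By symmetry among the $q$ candidates for the distinguished slot, this has probability at least $1/(3q)$. By rotation invariance, the probability is the same conditionally on $x_i$. Given $x_i$, the pools are independent. Hence every $i\notin S$ is served, except with probability at most $p\exp(-n^{1/R}/3)=o(1)$.

It remains to ensure validity for the other columns. For each $i$ and each pool, take the lexicographically first successful transversal, and choose its chain as a measurable function of the base, $x_i$ and that transversal. Let $x_j$ be a column outside the base with $j\ne i$. If $j$ is not in the transversal, the chain equals the one selected after deleting $j$, and the latter is independent of $x_j$. By (C3) and (F1), the probability that $j$ is not in the transversal and the chain is invalid for $x_j$ is at most $2(N+2)e^{-\sqrt n/2}$. A union bound over $i$, $j$ and the pools completes the proof. \qed

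\subsection{Proof of Lemma \ref{lem3}}

Throughout, $\eta$ is sufficiently small in terms of $n$.

\medskip\noindent\textbf{Step 1: a random chain.}
Let $K=R^R$, and let $L=K^{\bar\jmath}$ be the largest power of $K$ not exceeding $\sqrt n/(\log n)^{2/3}$. For $0\le j\le\bar\jmath$, \emph{stage} $j$ has $N_j=R^{\bar\jmath-j}L\lceil\log n\rceil$ slots, divided into \emph{blocks} of size $K^j$. Number the blocks $1,\dots,B$, stage by stage. Put $\gamma=10^4\delta$ and $m=\lceil3/\gamma\rceil$, and append a final block $B+1$ with vectors $v_0,\dots,v_{m+1}$. The slot of $v_0$ is the distinguished one, and that of $v_{m+1}$ is called terminal. Let $\ell_b$ be the size of block $b$, $\ell_0=1$ and $\lambda_b=4^b$. The total number $N$ of slots lies in the required range, and
\begin{equation}\label{sizes}
\#\{\text{slots after stage }j\}\le3N_j/R,\qquad1\le\ell_{B+1}/\ell_B\le K(\log n)^{2/3}.
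\end{equation}

We use the following independent \emph{seeds}:
\begin{itemize}[leftmargin=0.6cm]
\item a point $z$ with the law from Lemma \ref{lem1}(i), and a hub coefficient $c_0$ uniform on $[2,3]$;
\item for each block $b\le B$, a uniformly random order of its slots, and for the $j$-th slot in this order a coefficient uniform on $\lambda_b[1+(2j-1)/(2\ell_b),\,1+j/\ell_b]$;
\item variables $U,U',U_1,\dots,U_m$ uniform on $[0,1]$.
\end{itemize}
Start from $r=z+c_0x_0$. Go through the slots of blocks $1,\dots,B$ in the chosen order. For each slot, draw a vector uniformly from the \emph{band} $\{x\in\mathbb S^{n-1}:|\ip xr|\le\eta\}$ of the current sum $r$, and add it to $r$ with its coefficient.

In the final block, coefficients are stated in units of $\lambda_{B+1}$. Draw $v_0$ from the current band and add it with coefficient $-(1+U/100)$. For $l=1,\dots,m$, draw $v_l$ uniformly from the part of the current band where
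\begin{equation}\label{window}
\xi_l:=\ip{v_l}{v_0}\in[\gamma,1.1\gamma],
\end{equation}
and put
\begin{align*}
P_l&=\max_{1\le k_0<\dots<k_t\le l}\ \sum_{a=1}^t\Big|\sum_{k_{a-1}<j\le k_a}\ip{v_{k_{a-1}}}{v_j}\Big|,\\
\tilde c_l&=\phi+2\min(P_l,4\delta m)+\delta(2l+U_l).
\end{align*}
Here the maximum is also over $t\ge0$. We set $\phi=1.02$ until the first landing (defined next) and $\phi=1.12$ afterwards, so that $\tilde c_l\in[\phi,\phi+0.01]$. Let $\rho$ be the latest coefficient of $v_0$ plus the sum of $c_k\xi_k$ over the $v_k$ added since.

If $-\rho/\xi_l\notin[\tilde c_l,\tilde c_l+0.01]$, add $v_l$ with coefficient $c_l=\tilde c_l$. Otherwise a \emph{landing} occurs. We then add $v_l$ with $c_l=-\rho/\xi_l$, which brings $\rho$ to zero, and add $v_0$ again. Its coefficient is $-(1.1+U'/100)$ at the first landing and $2.1+(U+U')/100$ at the second. After the second landing, the remaining $v_l$ with $l\le m$ are \emph{idle}: they are uniform on the sphere and are not added. Finally, draw $v_{m+1}$ from the current band.

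In these units $\ip{v_0}r=\rho+O(\eta)$, $|\rho|\le6$ and $\|r\|\ge c\sqrt L$. Hence $\theta=\ip{v_0}r/\|r\|$ satisfies $\theta^2\le C/L$. In particular, \eqref{window} has probability at least $c$ in the band.

\medskip\noindent\textbf{Step 2: validity.}
Put $\mu=10\sqrt{\log n/n}$, so that $\mu L\to0$. For a slot $k$ that is neither idle nor terminal, let $\chi_k$ be the inner product of its vector with the vector added last before it. Consider these events.
\begin{enumerate}[label=(G\arabic*),leftmargin=1.1cm]
\item Each drawn vector $x$ satisfies $|\ip xy|\le\mu\|y\|$ for all base vectors, earlier vectors and earlier sums $y$.
\item $P_m\le4\delta m$, and $\max_{l\le m}|\sum_{k=1}^l\ip y{v_k}|\le4\delta m$ for every vector $y$ of the base or of blocks $1,\dots,B$.
\item All $|\chi_k|\ge n^{-2}$, and $\prod_{k\le t}(\sqrt n|\chi_k|)\ge n^{-t/R}$ for all $t\le N_0$.
\item Two landings occur.
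\end{enumerate}
Event (G1) holds w.h.p.\ by (F1). The vector added last makes an angle of at least $c$ with the line through $r$, so $\sqrt n\chi_k$ has bounded conditional density. Hence $\ex\prod_{k\le t}(\sqrt n|\chi_k|)^{-1/2}\le C^t$, and (G3) holds w.h.p.\ by Markov's inequality and a union bound.

For (G2), let $y$ be a unit vector known before $v_l$ is drawn, with $|\ip y{v_0}|\le\mu$. The component of a non-idle $v_l$ in the span of $r$ and $v_0$ contributes $o(\delta)$ to $\ip y{v_l}$, because $\theta=o(1)$. The remaining component is rotation invariant. So the conditional mean of $\exp(\pm\sqrt n\ip y{v_l})$ is at most $e$. For idle $v_l$ this holds for all unit vectors $y$. Now $P_m$ is a maximum of at most $3^m$ sums, each with at most one such term for each $l$. Thus $\pr(P_m>4\delta m)\le3^me^{-3m}$. The second part of (G2) follows in the same way.

On (G1) we have $P_l-P_{l-1}\le\mu$, so consecutive values of $\tilde c_l$ with the same $\phi$ differ by $o(1)$. Step $l$ raises $\rho$ by between $c_l\gamma$ and $1.1c_l\gamma$. For either value of $\phi$, there is therefore within $1/\gamma$ steps a first $l$ after which $-\rho\le106\gamma c_l$. At that point $-\rho=100\xi c_l$ with $\xi\in[1.04\gamma,1.06\gamma]$. With conditional probability at least $c$, the next $100$ values in \eqref{window} all lie in $[(1-2\cdot10^{-5})\xi,(1-10^{-5})\xi]$. At the last of these steps, $-\rho/\xi_l$ then exceeds $\tilde c_l$ by between $0.0009$ and $0.003$, so a landing occurs. As $2/\gamma+200\le m$, events (G1)--(G4) hold together with probability at least $c$.

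On these events we have an $\eta$-chain. Conditions (C1)--(C3) follow from the construction. For validity, let $r$ be a partial sum with last coefficient $a$, and let $y$ be a base or slot vector other than the one added last.
\begin{itemize}[leftmargin=0.6cm]
\item If $y$ is drawn later, then $|\ip yr|\le\mu n^{1/4}|a|\le|a|/2$. If $r=z+c_0x_0$ and $y$ is in the base, then $|\ip yr|\le11/8$.
\item Let $a$ belong to block $b\le B$. For $y$ in the base or an earlier block, $|\ip yr|\le(3/4+o(1))\lambda_b$. If $y$ was added $j$ places earlier in block $b$, its coefficient is at most $a-j\lambda_b/(2\ell_b)$, and $\ip yr$ differs from this coefficient by at most $2j\mu\lambda_b+\eta$.
\item Let $a$ belong to the final block, and use its units. The $c_l$ increase and lie in $[1,1.14]$. By summation by parts, a sum weighted by the $c_l$ is at most twice the largest absolute unweighted partial sum. Hence $|\ip yr|\le0.6$ for $y$ in the base or an earlier block. For $y=v_0$ we have $|\rho|\le\phi-0.01$. Let $y=v_k$ with $k\ge1$. If $v_0$ has been added since $v_k$, then $|\ip yr|\le c_k+0.02$ and $|a|\ge c_k+0.06$. Otherwise $a=c_l$ for some $l>k$, and $|\ip yr|\le c_k+2(P_l-P_k)+\eta\le c_l-\delta+\eta$.
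\end{itemize}
In all cases the margin is at least $1/n$.

\medskip\noindent\textbf{Step 3: the density.}
The rules of Step 1 define coefficients for any seeds and any tuple. They depend on the tuple only through inner products within the final block. For a slot $k$ with vector $x_k$, let $A_k$ be the set from which $x_k$ is drawn, $r_k^-$ the sum at that time, and $F_k=\ip{x_k}{r_k^-}$. Let $Z_k^2$ be one plus the sum of squares of all coefficients used before slot $k$. If $k$ lies in block $b$, then
\begin{equation}\label{Z}
c\,\ell_{b-1}\lambda_b^2\le Z_k^2\le C\ell_b\lambda_b^2.
\end{equation}
Given the seeds, the tuple has density $\prod_kW_k$, where $W_k=1_{A_k}(x_k)/\vol(A_k)$. For a non-idle slot and $\eta\to0$,
\[ \vol(A_k)\sim\kappa_k\eta\,(1+O(\theta^2))/\|r_k^-\|. \]
Here $\kappa_k\in[c\sqrt n,C\sqrt n]$ is deterministic, and the $\theta$ term occurs only for $v_1,\dots,v_m$. Put $\tilde W_k=Z_k1_{A_k}(x_k)/(\kappa_k\eta)$, and $\tilde W_k=1$ for idle slots. We need two properties of these weights.

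\smallskip\noindent\emph{Comparison.} Suppose that the non-idle slots satisfy \eqref{window} where it applies, that $|F_k|\le3\delta Z_k$ for those in a set $J$, and that $|F_k|\le\eta$ for the others. Then, over any set of slots,
\begin{equation}\label{compare}
\textstyle\prod W_k\ \text{ and }\ \prod\tilde W_k\ \text{ agree up to a factor }e^{|J|}n^{o(1)}.
\end{equation}
To see this, let $b(t)$ be the block of slot $t$. Expanding the square gives
\[ \big|\|r_k^-\|^2-Z_k^2\big|\le Cn^{-1/4}\sum_{t\in J\text{ before }k}\lambda_{b(t)}^2+O(\eta), \]
where the last term may depend on $n$. By \eqref{sizes} and \eqref{Z}, the relative errors are uniformly $o(1)$ and sum to $o(|J|+1)$. We still have $\theta^2\le C/L$, so the $\theta$ terms contribute $\exp(Cm/L)=n^{o(1)}$. The same argument applies if the construction is stopped after some block.

\smallskip\noindent\emph{Averaging.} Fix the tuple, $z$ and the orders, and let $k$ be non-terminal. Condition on the seeds used before the preceding slot's turn (before the hub's turn if $k$ is first). Then
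\begin{equation}\label{average}
\ex\big[\tilde W_k1(|\chi_k|\ge n^{-2})\big]\le n^3,\qquad\ex\tilde W_k\le\frac C{\sqrt n|\chi_k|}\ \text{ in stage }0,
\end{equation}
where the indicator is read as one if $k$ is idle. Indeed, $F_k$ is an affine function, with slope $\chi_k$, of the coefficient added last. This coefficient is uniform on an interval of length at least $c\delta\lambda_{b(k)}$, and at least $c\lambda_{b(k)}$ in stage $0$. After $v_l$ we use the seed $U_l$ if there is no landing and $U'$ at the first landing. After the second landing, $\tilde W_k=1$.

\smallskip
By \eqref{sizes}, \eqref{compare} and \eqref{average}, the law of the non-terminal vectors, restricted to (G3), has density at most
\[ n^{o(1)}(Cn^{1/R})^{N_0}n^{3(N-N_0)}\le n^{11N/R}. \]
This holds conditionally on $z$. Let (G5) be the event that the Gram matrix of the base and the non-terminal vectors is within $1/4$ of the identity. It holds w.h.p., by this density bound and (F2). Let $f^\circ$ be the density of the tuple restricted to (G1)--(G5). Then $\int f^\circ\ge c$.

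To bound $\int(f^\circ)^2$, take two independent sets of seeds, with final sums $r,r'$, and integrate the terminal vector first. By (F1), this gives at most $Cn16^B$ divided by the area of the parallelogram spanned by $r,r'$. The spoke coordinates of $r,r'$ are those of $z,z'$. On (G5) the area is therefore at least $c\sin\angle(z,z')$. Lemma \ref{lem1}(i) now gives $\int(f^\circ)^2\le n^{23N/R}$. Hence
\[ f=f^\circ\,1(f^\circ\le n^{24N/R}) \]
satisfies $\int f\ge c$. It remains to prove \eqref{moment}.

\medskip\noindent\textbf{Step 4: reductions.}
If $J$ contains stage $0$, then $|J|\ge N/2$ and \eqref{moment} follows from $f\le n^{24N/R}$. Otherwise let $I$ be the longest initial segment of stage $0$ contained in $J$, possibly empty. Call a block $b\le B$ \emph{heavy} if at least half of its slots lie in $J$, and \emph{light} otherwise. Block $|I|+1$ is a single slot outside $J$.

We speak of the \emph{cut case} if all blocks of some stage are heavy. Let $b^*$ then be the last block of the first such stage. By \eqref{sizes}, there are $N'\le6|J|/R$ slots after block $b^*$. We adjoin them to $J$ to form $J'$. If there is no such stage, put $b^*=B+1$ and $J'=J$. Jensen's inequality gives
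\begin{equation}\label{rep}
\int f_J^R\le\int f_{J'}^R=\ex\prod_{a=1}^Rf(x^a).
\end{equation}
Here the $R$ tuples $x^a$ of uniform vectors share the slots in $J'$ and have independent, \emph{private} vectors in the other slots. We may restrict \eqref{rep} to the event that the Gram matrix $G$ of the base and all these vectors is within $1/4$ of the identity, because the complement contributes at most $n^{24N}e^{-cn}\le1$. We then bound $f(x^a)$ by $n^{o(1)}$ times the seed average of $1_{\mathrm{(G3)}}\prod_k\tilde W_k^a$, with independent seeds for different $a$.

For $b\le B$, let $H_b$ be the matrix whose $a$-th column is the coefficient vector of the $a$-th sum after block $b$. Its rows are indexed like those of $G$. Put
\[ \Sigma_b=H_b^\top H_b,\qquad D_b=\det\big(\Sigma_b/(\ell_b\lambda_b^2)\big)^{-1/2}. \]
These quantities depend only on the seeds. The matrices $\Sigma_b$ increase with $b$, and their eigenvalues are at most $C\ell_b\lambda_b^2$. If block $b$ is light, its private slots make all eigenvalues at least $\ell_b\lambda_b^2/2$. Thus $\Sigma_b$ is invertible for $b>|I|$, and
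\begin{equation}\label{D}
D_b\ge c,\qquad D_b\le C\ \text{ for light }b.
\end{equation}

In the cut case we now remove the slots after $b^*$. The Gram matrix of the $R$ final sums is at least $\frac34\Sigma_{b^*-1}$. By (F1), integrating the terminal vector gives at most $(Cn4^{N'})^RD_{b^*-1}$. The other removed slots are handled by \eqref{average}. The seeds averaged there enter neither the remaining weights nor $D_{b^*-1}$. The total factor is at most $n^{4RN'}D_{b^*-1}\le n^{24|J|}D_{b^*-1}$.

From now on only blocks up to $b^*$ are present. Let $J_0$ be the set of their slots in $J\setminus I$. Let $t_b$ be the number of slots of $J_0$ in block $b$, increased by one for $b=b^*$ in the cut case.

\medskip\noindent\textbf{Step 5: shifting the Gram matrix.}
Condition on the seeds and on the vectors in $I$. If $G$ has order $M$, its remaining off-diagonal entries have a density $g(G)$ proportional to $(\det G)^{(n-M-1)/2}$ on the positive definite matrices. This is the classical null distribution of a sample correlation matrix \cite{And}.

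For each $k\in J_0$, let $y_k$ be uniform in the ball of radius $\delta$ in the column space of $H_{b(k)-1}$, independently of everything else. Put
\[ \Delta=\sum_{k\in J_0}(e_ky_k^\top+y_ke_k^\top). \]
The vector $y_k$ is supported on the base and on blocks before $b(k)$. Hence replacing $G$ by $G+\Delta$ adds $(H_{b(k)-1}^\top y_k)_a$ to $F_k^a$ for $k\in J_0$. It changes no other $F_k^a$, no inner product within a block, and no entry on which we have conditioned. In particular, coefficients, idleness and \eqref{window} are unaffected.

The squared Frobenius norm of $\Delta$ is at most $2|J|/n$. For $G$ within $1/4$ of the identity, it follows that
\[ \frac{g(G+\Delta)g(G-\Delta)}{g(G)^2}=\det\big(\mathrm{Id}-(G^{-1/2}\Delta G^{-1/2})^2\big)^{(n-M-1)/2}\ge e^{-C|J|}. \]
Since $\Delta$ and $-\Delta$ have the same law, $g(G)\le e^{C|J|}\ex_\Delta g(G+\Delta)$. We insert this bound, drop the restriction on $G$ and the part of (G3) not concerning $I$, and change variables from $G$ to $G+\Delta$. The band indicators of a slot $k\in J_0$ are thereby replaced with
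\[ \pr_{y_k}\big(|F_k^a-(H_{b-1}^\top y_k)_a|\le\eta\text{ for all }a\in A\big), \]
where $b=b(k)$ and $A$ is the set of copies in which $k$ is not idle.

This probability vanishes unless $|F_k^a|\le3\delta Z_k^a$ for all $a\in A$. It is at most $C(\eta\sqrt n)^{|A|}$ divided by the square root of the principal minor of $\Sigma_{b-1}$ on $A$. Each principal minor of $\Sigma_{b-1}/(\ell_{b-1}\lambda_{b-1}^2)$ is at least $c$ times its determinant, since the eigenvalues are bounded above. After multiplication by the factors $Z_k^a/(\kappa_k\eta)$, slot $k$ therefore contributes at most $n^{o(1)}D_{b-1}$, by \eqref{sizes} and \eqref{Z}.

On the remaining region, \eqref{compare} lets us replace the private weights $\tilde W_k^a$ by $W_k^a$, at a cost of $n^{o(1)|J|}$. Integrated one at a time in reverse order, the private $W_k^a$ give at most one. We are left with
\[ n^{(24+o(1))|J|}\prod_{a=1}^R\prod_{k\in I}\tilde W_k^a\ \prod_{b=|I|+2}^{b^*}D_{b-1}^{t_b}. \]
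By \eqref{average} and (G3), the seed average of the double product is at most $(Cn^{1/R})^{R|I|}$. So \eqref{moment} follows once we show that, conditionally on $z$, $c_0$ and the seeds of $I$ in all copies,
\begin{equation}\label{goal}
\ex\prod_{b=|I|+2}^{b^*}D_{b-1}^{t_b}\le n^{o(1)|J|}.
\end{equation}

\medskip\noindent\textbf{Step 6: the determinants.}
Let $|I|+1<b<b^*$ and $t=t_b$. Then $\Sigma_b\succeq\Sigma_{b-1}+\sum_ka_ka_k^\top$, where $a_k\in\reals^R$ lists the coefficients of the $k$-th shared slot of block $b$. Because the order within the block is random, the $t$ shared coefficients of one copy have joint density at most
\[ (2\ell_b/\lambda_b)^t\,(\ell_b-t)!/\ell_b!\le(2e/\lambda_b)^t. \]
For positive definite $\Sigma$ and $d\ge R+1$, the substitution $a=\Sigma^{1/2}u$ gives
\[ \int_{\reals^R}\frac{da}{\det(\Sigma+aa^\top)^{d/2}}=\frac1{(\det\Sigma)^{(d-1)/2}}\int_{\reals^R}\frac{du}{(1+\|u\|^2)^{d/2}}\le\frac{Cd^{-R/2}}{(\det\Sigma)^{(d-1)/2}}. \]
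Apply this $t$ times and use $\ell_b\lambda_b^2\le16K\ell_{b-1}\lambda_{b-1}^2$. For $d\ge2\ell_b+2R+2$ we obtain
\begin{equation}\label{rec}
\ex\big[D_b^d\mid\text{seeds before block }b\big]\le C^dD_{b-1}^{d-t_b}.
\end{equation}

By \eqref{D}, the factors in \eqref{goal} for which block $b-1$ is light contribute at most $C^{|J|}$. Let $b_1,\dots,b_2$ be a maximal run of heavy blocks strictly between $|I|+1$ and $b^*$, and put $d=2\ell_{b_2+1}+2R+2$. By \eqref{D}, the factor $D_{b_2}^{t_{b_2+1}}$ is at most $C^dD_{b_2}^d$. Apply \eqref{rec} for $b=b_2,\dots,b_1$ and use $D_{b_1-1}\le C$. This gives
\[ \ex\Big[\prod_{b=b_1}^{b_2}D_b^{t_{b+1}}\ \Big|\ \text{seeds before block }b_1\Big]\le C^{d(b_2-b_1+1)}. \]
By the choice of $b^*$, the run contains no complete stage, so it meets at most two stages. With \eqref{sizes}, this shows that $d\le C(\log n)^{2/3}t_b$ for each of its blocks. Treating the runs from last to first, we bound the left side of \eqref{goal} by $\exp(C(\log n)^{2/3}|J|)$. This proves \eqref{goal} and Lemma \ref{lem3}, and completes the proof of Theorem \ref{thm}. \qed

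\subsection{Proof of Corollary \ref{cor}}

Theorem \ref{thm}(b) gives $s^*(X)\le n^{1/2+\varepsilon}$ w.h.p.\ for every $\varepsilon\in(0,1/2)$. Conversely, \eqref{erc} holds for all sets of size at most $s$ if $(2s-1)\max_{j\ne k}|G_{jk}|<1$; see \cite{Tropp}. By (F1), the maximum is w.h.p.\ at most $C\sqrt{\log p/n}$. Hence $s^*(X)\ge c\sqrt{n/\log p}=n^{1/2-o(1)}$ w.h.p. \qed

\end{document}
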